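\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Tb}{\overline{T}}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{Waiting for $K$ Gradients Sets a Clock:\\ Runtime and Staleness of $K$-async SGD for General Delay Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$K$-async Stochastic Gradient Descent (SGD) updates the model once $K$ of $P$ learners have returned a gradient, and lets the stragglers continue. Unfinished work then carries over between iterations, which has limited the analysis of its runtime to special cases such as exponential delays. We treat general i.i.d.\ computation times $X$ with finite mean. The runtime per iteration is governed by the solution $\theta$ of $\E\ceil{X/\theta}=P/K$. It lies between $\theta/4$ and $2\theta$ for every distribution and every $K<P$. The formula becomes accurate to any fixed relative precision if $P$ is perturbed by order $\sqrt{P-K}$ learners, and this order is optimal. Under a mild condition on the density, a large system also synchronizes itself: almost every iteration lasts about $\theta$, and a gradient that takes time $X$ has staleness $\ceil{X/\theta}-1$. We deduce an exact large-system criterion for when cancelling stragglers is faster than keeping them. For Pareto delays of index $\beta$, it is $K/P>1/\zeta(\beta)$.
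\end{abstract}

\section{INTRODUCTION}

The speed of distributed SGD depends on how long an iteration takes as well as on how much it reduces the error. Dutta, Joshi, Ghosh, Dube and Nagpurkar \cite{dutta18} studied both factors for a parameter server (PS) with $P$ learners whose computation times are i.i.d. In their $K$-async variant, the PS updates when $K$ learners have finished and cancels nothing. It runs from fully asynchronous SGD at $K=1$ to fully synchronous SGD at $K=P$. Two features make its runtime hard to find in between.

\textbf{Carried-over Work.} Each iteration inherits $P-K$ partly finished computations. Their ages depend on the entire history, so the runtime is not an order statistic of fresh samples.

\textbf{Idle Learners.} A learner that finishes early waits for the others. The learners therefore do not form independent renewal processes.

We ask how long a $K$-async iteration takes for a general delay distribution, and how stale its gradients are. We obtain three results.
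\begin{enumerate}
\item The runtime per iteration is determined by the equation $\E\ceil{X/\theta}=P/K$, with error bounds that hold for all distributions and all finite $K$ and $P$.
\item In large systems, the same $\theta$ gives the length of individual iterations and the staleness of individual gradients.
\item We find the limiting speed of $K$-async relative to the variant that cancels stragglers and to the variant that never idles.
\end{enumerate}

\subsection{RELATED WORKS}

\textbf{Runtime of $K$-async SGD:} The closest work is \cite{dutta18}. It computes the runtime for exponential delays and describes the non-exponential case as analytically intractable. For new-longer-than-used delays it proves the upper bound $\E X_{K:P}$, where $X_{K:P}$ is the $K$-th smallest of $P$ samples. The runtime table of the extended version \cite{dutta20} lists the same bound. To our recollection, its journal publication also bounds the shifted exponential case when $K$ divides $P$. Counting busy learners places the runtime between $K\E X/P$ and $K\E X/(P-K+1)$, which settles the case $K=o(P)$. For a related protocol whose stragglers stay busy across iterations, Severinson et al.\ \cite{dsag} use event-driven simulation. We know of no earlier formula or limit theorem for general delays with $K$ comparable to $P$.

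\textbf{Other Timing Models:} Kar et al.\ \cite{kar} derive a mean-field limit for a closed batching system with exponential times. The time-complexity results of \cite{tyurin,begunov} concern other protocols and hold up to constant or logarithmic factors. In FedFix \cite{fraboni}, the server updates on an external clock of period $h$. A computation of length $X$ then occupies $\ceil{X/h}$ rounds by construction.

\textbf{Queueing and Renewal Theory:} We prove that the long-run runtime exists by the standard combination of monotonicity and subadditivity \cite{kingman,baccelli}. Our staleness analysis uses Loynes' construction \cite{loynes}. It also borrows from the Erd\H{o}s--Feller--Pollard renewal theorem \cite{efp} the idea of propagating an extremum backwards in time.

\subsection{OUR CONTRIBUTIONS}

If updates were exactly $h$ apart, each learner would contribute once in $\E\ceil{X/h}$ updates on average. This suggests the equation above. However, $K$-async has no clock, and its updates can come in bursts. Remark~\ref{rem:hetero} shows that the same reasoning gives a wrong answer when the learners have two different speeds.

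For identically distributed learners, we justify the equation by bounding $K$-async between two clocked schedules. A rigidity property of stationary sequences then rules out bursts when the delays have a regular density.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the results. Section~\ref{sec:runtime} proves the main runtime bounds. The remaining proofs are in the Appendix.

\section{PROBLEM FORMULATION}\label{sec:model}

\subsection{SYSTEM MODEL}

Fix $1\le K\le P$ and put $B=P-K$. A \emph{job} is the computation of one mini-batch gradient. Job lengths are i.i.d.\ copies of $X$, with distribution function $G$ and tail $\Gb=1-G$. All learners start at time $t_0=0$, and a learner waits after finishing its job.

As soon as at least $K$ learners are waiting, the PS updates the model with $K$ of their gradients, and these $K$ learners start new jobs. If jobs finish simultaneously, any surplus learners keep waiting, and several updates may occur at the same instant.

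Let $t_j$ be the time of the update that produces the parameter $\mathbf w_j$. The $K$ jobs started at $t_j$ form \emph{batch $j$}, and their lengths are $X_{j,1},\dots,X_{j,K}$. The other $B$ jobs started at time $0$ have lengths $Y_1,\dots,Y_B$. For a schedule $\mathbf s=(s_0,s_1,\dots)$ of batch starting times, define
\[
Q_j(u;\mathbf s)=\#\{i:Y_i>u\}+\#\{(i,l):0\le i<j,\ s_i+X_{i,l}>u\}.
\]
At least $K$ learners are waiting exactly when at most $B$ are computing. Hence
\begin{equation}\label{eq:rec}
t_j=\min\{u\ge t_{j-1}:Q_j(u;\mathbf t)\le B\}.
\end{equation}

\subsection{PERFORMANCE METRICS}

\begin{defn}[Runtime per iteration]
Iteration $j$ has length $T_j=t_j-t_{j-1}$. The runtime per iteration is $\Tb=\lim_{J\to\infty}t_J/J$.
\end{defn}
Appendix~\ref{app:exist} shows that this limit exists almost surely and in $L^1$, and is constant.

\begin{defn}[Staleness]
If job $l$ of batch $j$ is used in the step from $\mathbf w_i$ to $\mathbf w_{i+1}$, its staleness is $\sigma_{j,l}=i-j$.
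\end{defn}

\subsection{VARIANTS OF SGD}

We compare $K$-async with two other variants, whose runtimes were found in \cite{dutta18}.

\textbf{$K$-sync SGD:} Each update cancels all unfinished jobs and restarts every learner. The runtime per iteration is $\E X_{K:P}$.

\textbf{$K$-batch-async SGD:} Learners never wait, and the PS updates after every $K$ gradients. The runtime per iteration is $K\E X/P$.

\subsection{ASSUMPTIONS}

We always assume that $X>0$ and $\E X<\infty$. Nothing is assumed about the loss function. Some results need the following condition.

\begin{defn}[Regular delays]
$X$ is regular if it has a density $g$ that is bounded on compact subsets of $(0,\infty)$, and is positive and nonincreasing on some half-line $(x_0,\infty)$.
\end{defn}
The exponential, shifted exponential, gamma, Weibull, lognormal and finite-mean Pareto distributions are regular.

For $h>0$ and real $r$, let
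\[
\psi(h)=\sum_{k\ge1}\Gb(kh)=\E\ceil{X/h}-1,
\qquad
\theta(r)=\inf\{h>0:\E\ceil{X/h}\le r\},
\]
with $\inf\emptyset=\infty$. The function $\psi$ is finite, nonincreasing and right-continuous. Therefore $\psi(h)\le r-1$ if and only if $h\ge\theta(r)$. If $G$ is continuous, then $\psi$ is continuous and $\psi(\theta(r))=r-1$ for $r>1$. If $X$ is regular, then $\psi$ is also strictly decreasing, so $\theta$ is continuous on $(1,\infty)$.

\section{MAIN RESULTS}\label{sec:main}

\subsection{RUNTIME FOR GENERAL DELAYS}

Let $N(h)$ be the sum over $k\ge1$ of independent $\mathrm{Bin}(K,\Gb(kh))$ variables. Its mean is $K\psi(h)$. It counts the jobs still running at a tick of a clock that has started one batch every $h$ time units since the infinite past.

\begin{thm}\label{thm:sandwich}
For every distribution of $X$, all $1\le K\le P$ and all $h>0$,
\[
h\,\Pr(N(h)>B)\ \le\ \Tb\ \le\ \frac{h}{\Pr(N(h)\le B)}.
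\]
\end{thm}

Both sides involve only independent random variables. Taking $h$ at the point where the two probabilities cross $1/2$ gives the runtime up to an absolute constant.

\begin{coro}\label{cor:two}
For every distribution, $\frac12\theta\big(\frac{P+1}{K}\big)\le\Tb\le2\theta\big(\frac PK\big)$. In particular, $\frac14\le\Tb/\theta(P/K)\le2$ whenever $K<P$.
\end{coro}

Concentration of $N(h)$ removes the constant.

\begin{thm}\label{thm:window}
Let $z>0$ and $\varepsilon=e^{-z^2/2}$. For every distribution and all $1\le K\le P$,
\[
(1-\varepsilon)\,\theta\Big(\frac{P+z\sqrt B+z^2}{K}\Big)\ \le\ \Tb\ \le\ \frac{1}{1-\varepsilon}\,\theta\Big(\frac{P-z\sqrt B}{K}\Big).
\]
Each inequality fails for some $X,K,P$ if $\varepsilon$ is replaced by a number smaller than $\overline\Phi(z)/2$, where $\overline\Phi$ is the standard normal tail.
\end{thm}

Thus the scale $\sqrt{P-K}$ and the exponent $z^2/2$ are both optimal. As a sizing rule, the theorem says that $P\ge K\E\ceil{X/h}+z\sqrt{P-K}$ learners are enough for a runtime of $h/(1-\varepsilon)$, whatever the tail of $X$.

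\begin{coro}\label{cor:limit}
\begin{enumerate}
\item[(i)] For any distribution, if $K\to\infty$ and $P/K\to r\in(1,\infty)$, then $\Tb\to\theta(r)$ provided $\theta$ is continuous at $r$. This excludes at most countably many $r$.
\item[(ii)] If $X$ is regular, then $\Tb/\theta(P/K)\to1$ whenever $P-K\to\infty$, however $K$ varies.
\item[(iii)] If $X$ has a nonincreasing density on $(0,\infty)$ and $B\ge2$, then $|\Tb/\theta(P/K)-1|\le C\sqrt{(\log B)/B}$ for an absolute constant $C$.
\end{enumerate}
\end{coro}

The proof is in Appendix~\ref{app:limit}.

\begin{rem}\label{rem:hetero}
Identical distributions matter. Suppose that $P=2K$, that $K$ learners always take time $1$, and that the other $K$ always take time $2$. Write $x_i$ for the time of learner $i$. The clock argument predicts the least $h$ with $\sum_i1/\ceil{x_i/h}\ge K$. This is $h=1$, and it remains $1$ if the group sizes change by $10\%$. The actual system makes three updates in every two time units, so $\Tb=2/3$ for every $K$.
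\end{rem}

\subsection{SELF-SYNCHRONIZATION AND STALENESS}

A long-run average says little about single iterations. For $X\equiv1$ and $P=2K$ we have $\Tb=\theta(2)=1/2$, yet $T_j$ alternates between $1$ and $0$. Regular delays remove such oscillations. In the next theorem, the number of iterations tends to infinity before the number of learners does.

\begin{thm}\label{thm:clock}
Let $X$ be regular. Suppose that $K\to\infty$ and $P/K\to r\in(1,\infty)$, and write $\theta=\theta(r)$. Then
\begin{align}
\limsup_{J\to\infty}\ \frac1J\sum_{j=1}^{J}\E|T_j-\theta|&\longrightarrow0,\label{eq:clock}\\
\limsup_{J\to\infty}\ \frac1{JK}\sum_{j=0}^{J-1}\sum_{l=1}^K\Pr\big(\sigma_{j,l}\ne\ceil{X_{j,l}/\theta}-1\big)&\longrightarrow0.\label{eq:stale}
\end{align}
\end{thm}

The proof is in Appendix~\ref{app:clock}. The limiting fraction of gradients with staleness $k$ is therefore $G((k+1)\theta)-G(k\theta)$, a distribution with mean $r-1$.

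In particular, a fraction $G(\theta)$ of the gradients is fresh. The error bound of \cite{dutta18} contains a lower bound $p_0$ on the conditional probability of freshness, and $p_0$ cannot exceed $G(\theta)$ in the limit. For $X\sim1+\exp(1)$, we have $G(\theta)=0$ exactly when $r\ge2+1/(e-1)$.

\subsection{COMPARISON WITH OTHER VARIANTS}

\begin{thm}\label{thm:compare}
Let $X$ be regular. Suppose that $P\to\infty$ and $K/P\to\alpha\in(0,1)$, and write $\theta=\theta(1/\alpha)$.
\begin{enumerate}
\item[(i)] The ratio of the runtimes of $K$-async and $K$-batch-async tends to $\theta/(\alpha\E X)$. As $\alpha\to0$, this limit is $1+\alpha/2+o(\alpha)$.
\item[(ii)] If $G(q)=\alpha$ has a unique solution $q$, then the ratio of the runtimes of $K$-async and $K$-sync tends to $\theta/q$. The sign of $\theta-q$ is the sign of
\begin{equation}\label{eq:crit}
\sum_{k\ge2}\big(\Gb(kq)-\Gb(q)^k\big).
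\end{equation}
\item[(iii)] Suppose that $X$ is subexponential, that is, $\Pr(X+X'>x)\sim2\Gb(x)$ as $x\to\infty$ for an independent copy $X'$. Then $\theta>q$ for all $\alpha$ close enough to $1$.
\end{enumerate}
\end{thm}

\emph{When does it pay to keep the stragglers?} The new-longer-than-used condition of \cite{dutta18} is $\Gb(x+y)\le\Gb(x)\Gb(y)$. It makes every term of \eqref{eq:crit} nonpositive, whereas in a large system only the sum matters. When the sum is positive, $K$-sync has shorter iterations than $K$-async, with the same batch size and no staleness.

The two families that were simulated in \cite{dutta18} have explicit answers.

\begin{coro}\label{cor:examples}
Let $K<P$.
\begin{enumerate}
\item[(i)] If $X\sim\Delta+\exp(\mu)$ with $\Delta>0$, then $\theta=\theta(P/K)$ is the unique solution of
\[
n+\frac{e^{-\mu(n\theta-\Delta)}}{1-e^{-\mu\theta}}=\frac PK,\qquad n=\ceil{\Delta/\theta}.
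\]
For $K\ge P/2$, this gives $\theta=\frac1\mu\log\big(1+e^{\mu\Delta}\frac{K}{P-K}\big)$.
\item[(ii)] If $\Gb(x)=x^{-\beta}$ for $x\ge1$, with $\beta>1$, then
\[
\theta(P/K)=\Big(\frac{\zeta(\beta)K}{P-K}\Big)^{1/\beta}
\]
whenever the right side is at least $1$. Here $\zeta$ is the Riemann zeta function. In the limit of Theorem~\ref{thm:compare}, $K$-async is faster than $K$-sync for $\alpha<1/\zeta(\beta)$ and slower for $\alpha>1/\zeta(\beta)$. For $\beta=2$ the threshold is $6/\pi^2$.
\end{enumerate}
\end{coro}

Both results are proved in Appendix~\ref{app:compare}. For $X\sim1+\exp(1)$, the limiting runtimes per iteration are as follows.
\begin{center}
\begin{tabular}{cccc}
$K/P$ & $K$-batch-async & $K$-async & $K$-sync (the upper bound of \cite{dutta18})\\ \hline
$0.1$ & $0.20$ & $0.21$ & $1.11$\\
$0.5$ & $1.00$ & $1.31$ & $1.69$\\
$0.9$ & $1.80$ & $3.24$ & $3.30$\\ \hline
\end{tabular}
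\end{center}

\begin{rem}
Waiting for more learners can increase throughput. Let $X\sim2+\exp(1)$, and raise $\alpha$ from $1/2$ to $2/3$. The number $\alpha/\theta$ of gradients per learner per unit time rises from about $0.235$ to about $0.242$. Meanwhile the mean staleness falls from $1$ to $1/2$.
\end{rem}

\section{RUNTIME ANALYSIS}\label{sec:runtime}

We prove three lemmas and then derive Theorem~\ref{thm:sandwich}, Corollary~\ref{cor:two} and Theorem~\ref{thm:window}.

\subsection{$K$-ASYNC IS THE EARLIEST FEASIBLE SCHEDULE}

Call a finite or infinite schedule $0\le s_0\le s_1\le\cdots$ \emph{feasible} if $Q_j(s_j;\mathbf s)\le B$ at each of its indices $j\ge1$.

\begin{lem}\label{lem:mono}
If $\mathbf s$ is feasible, then $t_j\le s_j$ for all $j$. This remains true if the jobs $Y_i$ are omitted from the definition of $Q_j$.
\end{lem}
\begin{proof}
We have $t_0=0\le s_0$. Suppose that $t_i\le s_i$ for all $i<j$. Then $s_j\ge t_{j-1}$ and $Q_j(s_j;\mathbf t)\le Q_j(s_j;\mathbf s)\le B$. Now \eqref{eq:rec} gives $t_j\le s_j$.
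\end{proof}

\subsection{A CLOCK THAT SKIPS TIME}

\begin{lem}\label{lem:lower}
For every $h>0$, $\Tb\ge h\Pr(N(h)>B)$.
\end{lem}
\begin{proof}
Put $s_0=0$ and, for $j\ge1$,
\[
N_j=\#\{(k,l):1\le k\le j,\ X_{j-k,l}>kh\},\qquad s_j=s_{j-1}+h\,\mathbf 1\{N_j>B\}.
\]
We show by induction that $t_j\ge s_j$. If $N_j\le B$, then $t_j\ge t_{j-1}\ge s_{j-1}=s_j$. If $N_j>B$, then each job counted by $N_j$ finishes at time
\[
t_{j-k}+X_{j-k,l}>s_{j-k}+kh\ge s_j.
\]
Thus $Q_j(u;\mathbf t)>B$ for every $u\le s_j$, and $t_j>s_j$.

It follows that $\E t_J\ge h\sum_{j\le J}\Pr(N_j>B)$. The variable $N_j$ is distributed as the sum of the first $j$ terms of $N(h)$, so $\Pr(N_j>B)\uparrow\Pr(N(h)>B)$. Divide by $J$ and let $J\to\infty$.
\end{proof}

\subsection{A CLOCK THAT SKIPS BATCHES}

\begin{lem}\label{lem:upper}
For every $h>0$, $\Tb\,\Pr(N(h)\le B)\le h$.
\end{lem}
\begin{proof}
Here we attach job lengths to the ticks of a clock instead of to iterations. Let $M=\max_iY_i$, with $M=0$ if $B=0$. Tick $m\ge0$ occurs at time $M+mh$. It offers a batch $Z_m=(Z_{m,1},\dots,Z_{m,K})$ of fresh independent copies of $X$. The batch is accepted and started if at most $B$ previously accepted jobs are still running. Otherwise it is discarded. Every job eventually finishes, so there are infinitely many accepted ticks $0=m_0<m_1<\cdots$.

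The event $\{m_j=m\}$ is determined by $Z_0,\dots,Z_{m-1}$. Hence $Z_{m_0},Z_{m_1},\dots$ are i.i.d.\ with the law of $Z_0$, and are independent of the $Y_i$. We may therefore run $K$-async with $X_{j,l}=Z_{m_j,l}$. The schedule $s_j=M+m_jh$ is feasible by construction, so Lemma~\ref{lem:mono} gives $t_j\le M+m_jh$.

Let $a_n$ be the number of accepted ticks among $0,\dots,n-1$. Then $t_{a_n-1}\le M+nh$ and $a_n\to\infty$. Since $t_j/j\to\Tb$, we get
\begin{equation}\label{eq:an}
\Tb\,\limsup_n a_n/n\le h\quad\text{almost surely.}
\end{equation}

The accepted jobs are a subset of the offered jobs. So tick $m$ is accepted whenever
\[
\#\{(k,l):1\le k\le m,\ Z_{m-k,l}>kh\}\le B.
\]
This event has probability at least $\Pr(N(h)\le B)$, and thus $\E a_n/n\ge\Pr(N(h)\le B)$. As $0\le a_n/n\le1$, the reverse Fatou lemma gives $\E[\limsup_n a_n/n]\ge\Pr(N(h)\le B)$. Take expectations in \eqref{eq:an}.
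\end{proof}

\subsection{PROOFS OF THE RUNTIME BOUNDS}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sandwich}}]
Combine Lemmas~\ref{lem:lower} and~\ref{lem:upper}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:two}}]
We use a theorem of Jogdeo and Samuels \cite{jogdeo}: if a finite sum of independent Bernoulli variables has an integer mean, then that integer is a median.

Let $h=\theta(P/K)$, assuming that it is finite. Every finite partial sum of $N(h)$ has mean at most $B$. Adding independent Bernoulli variables raises the mean to exactly $B$. So every partial sum is at most $B$ with probability at least $1/2$. In the limit, $\Pr(N(h)\le B)\ge1/2$.

If instead $h<\theta((P+1)/K)$, then some partial sum has mean greater than $B+1$. Thinning it independently to mean $B+1$ shows that $\Pr(N(h)>B)\ge1/2$. Theorem~\ref{thm:sandwich} now gives the first claim.

For the second claim, monotonicity of $\Gb$ gives $\psi(2h)\le\psi(h)/2$. If $B\ge1$, then $K\psi(h)\le B+1$ implies $K\psi(2h)\le B$. Hence $\theta(P/K)\le2\theta((P+1)/K)$.
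\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:window}}]
Write $\nu=K\psi(h)$. The Chernoff bounds for independent Bernoulli sums give
\[
\Pr(N(h)>B)\le e^{-(B-\nu)^2/(2B)}\ \ \text{if }\nu<B,
\qquad
\Pr(N(h)\le B)\le e^{-(\nu-B)^2/(2\nu)}\ \ \text{if }\nu>B.
\]
Suppose that $h=\theta((P-z\sqrt B)/K)$ is finite. Then $\nu\le B-z\sqrt B$, so $\Pr(N(h)>B)\le\varepsilon$. (If $B=0$, then $\nu=0$ and this probability is zero.) Theorem~\ref{thm:sandwich} gives the upper bound.

If $h<\theta((P+z\sqrt B+z^2)/K)$, then $\nu>B+z\sqrt B+z^2$. The function $(\nu-B)^2/\nu$ is increasing for $\nu>B$, so
\[
\frac{(\nu-B)^2}{\nu}\ge\frac{z^2(\sqrt B+z)^2}{B+z\sqrt B+z^2}\ge z^2.
\]
Thus $\Pr(N(h)>B)\ge1-\varepsilon$, which gives the lower bound.

For sharpness, let $K>B$, and let $X$ equal $2$ with probability $p$ and $1$ otherwise. Every iteration lasts at least one time unit, since some job of the newest batch must finish. One time unit into iteration $j\ge2$, all older jobs are done. The iteration therefore lasts $2$ if more than $B$ jobs of the newest batch have length $2$, and it lasts $1$ otherwise. Hence
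\[
\Tb=1+\Pr(\mathrm{Bin}(K,p)>B).
\]
Take $K=B^2$ and let $B\to\infty$. If $Kp=B-z\sqrt B$, the value of $\theta$ in the upper bound is $1$. The central limit theorem gives $\Tb\to1+\overline\Phi(z)\ge(1-\overline\Phi(z)/2)^{-1}$. If $Kp=B+z\sqrt B+z^2+1$, the value of $\theta$ in the lower bound is $2$, while $\Tb\to2(1-\overline\Phi(z)/2)$.
\end{proof}

\section{CONCLUSIONS}

With many identically distributed learners and regular delays, $K$-async SGD behaves like a protocol driven by a clock whose period solves $\E\ceil{X/\theta}=P/K$. An error bound stated in iterations can thus be converted to wallclock time without assuming exponential delays. The period also gives the staleness distribution, and it decides whether cancelling stragglers saves time.

We have not found the best constants in Corollary~\ref{cor:two}, or a rate of convergence in Theorem~\ref{thm:clock}. Learners with different distributions need another method, as Remark~\ref{rem:hetero} shows.

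\appendix

\section{RUNTIME ANALYSIS PROOFS}

\subsection{Existence of the runtime per iteration}\label{app:exist}

For $m<n$, run \eqref{eq:rec} without the jobs $Y_i$, using only batches $m,\dots,n-1$ and starting batch $m$ at time $0$. Let $S_{m,n}$ be the time at which the last of these jobs finishes. Starting one such run at the moment another ends gives a feasible schedule. Lemma~\ref{lem:mono} therefore yields $S_{k,n}\le S_{k,m}+S_{m,n}$ for $k<m<n$.

Kingman's theorem \cite{kingman} states that if a nonnegative integrable subadditive array is stationary under an ergodic shift, then $S_{0,n}/n$ converges almost surely and in $L^1$ to a constant. It applies here because the batches are i.i.d.\ and $\E S_{0,1}\le K\E X$.

Two more applications of Lemma~\ref{lem:mono} give
\[
S_{0,n}-\max_{i<n,\,l}X_{i,l}\ \le\ t_n\ \le\ M+S_{0,n},
\]
where $M=\max_iY_i$ as before. For the left inequality, $\mathbf t$ is feasible for the system without the $Y_i$. For the right inequality, delay the schedule of that system by $M$ and set $s_n=M+S_{0,n}$. Since $\E X<\infty$, both $M/n$ and $\max_{i<n,l}X_{i,l}/n$ tend to zero almost surely and in $L^1$. Hence $t_n/n$ has the same limit as $S_{0,n}/n$. \qed

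\subsection{Proof of Corollary~\ref{cor:limit}}\label{app:limit}

Take $z=\sqrt{\log B}$ in Theorem~\ref{thm:window}, and put $b=B/K$. Then $\varepsilon=B^{-1/2}$. The two arguments of $\theta$ are $1+\lambda_\pm b$, where $\lambda_\pm=1+O(\sqrt{(\log B)/B})$. Part (i) follows at once, since a monotone function has at most countably many discontinuities.

For the other parts, suppose that $X$ has a density $g$ that is nonincreasing on $(x_0,\infty)$. We claim that $h\psi(h)$ is nonincreasing for $h>x_0$. For $x>x_0$, we have $\Gb(x)=\int(a-x)^+\,(-dg(a))$, where $-dg$ is a positive measure. So it is enough to consider $h\sum_k(a-kh)^+$. This function is continuous in $h$. On an interval where $n=\lfloor a/h\rfloor$ is constant, its derivative is $n(a-(n+1)h)\le0$. This proves the claim.

Since $\psi(\theta(1+b))=b$, the claim gives
\begin{equation}\label{eq:ratio}
1\le\frac{\theta(1+b')}{\theta(1+b'')}\le\frac{b''}{b'}
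\qquad\text{if }0<b'\le b''\text{ and }\theta(1+b'')>x_0.
\end{equation}
With $x_0=0$, this proves (iii) for all $B$ above an absolute constant. Corollary~\ref{cor:two} covers the remaining values of $B$.

For (ii), it is enough to show that $\theta(1+\lambda_\pm b)/\theta(1+b)\to1$ along every subsequence on which $b$ converges in $[0,\infty]$.
\begin{itemize}
\item If the limit is positive and finite, use the continuity of $\theta$.
\item If it is $\infty$, use $\E X/r\le\theta(r)\le\E X/(r-1)$, which follows from $x\le\ceil x\le x+1$.
\item If it is $0$, then all three values of $\theta$ tend to infinity, because $\psi$ is everywhere positive. Hence \eqref{eq:ratio} applies. \qed
\end{itemize}

\section{STALENESS ANALYSIS PROOFS}\label{app:clock}

In this section $X$ is regular and $\theta=\theta(r)$, so that $\psi(\theta)=r-1$. We first show that a stationary sequence of iteration lengths that obeys the limiting constraint, and has mean at most $\theta$, must be constant.

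\begin{lem}[Rigidity]\label{lem:rigid}
Let $(d_j)_{j\in\mathbb Z}$ be a stationary nonnegative sequence with $\E d_0\le\theta$. Put $D_{j,k}=d_j+d_{j-1}+\dots+d_{j-k+1}$ and $D_{j,0}=0$. Suppose that, almost surely,
\begin{equation}\label{eq:constraint}
\sum_{k\ge1}\Gb(D_{j,k})\le\psi(\theta)\quad\text{for all }j.
\end{equation}
Then $d_j=\theta$ almost surely for all $j$.
\end{lem}

\begin{proof}
It suffices to treat ergodic sequences. Indeed, that case shows that almost every ergodic component either has mean greater than $\theta$ or is identically $\theta$. The bound $\E d_0\le\theta$ then forces the second alternative almost surely. So assume ergodicity.

\emph{Step 1: two consequences of regularity.} Fix an integer $k_0$ and a number $\rho>0$ with $k_0\theta-\rho>x_0$. Then $g\ge c$ on $[k_0\theta-\rho,k_0\theta+\rho]$ for some $c>0$. There is also a finite $\Lambda>0$ such that
\begin{equation}\label{eq:lip}
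\psi(\theta)-\psi(\theta+\epsilon)=\sum_{k\ge1}\int_{k\theta}^{k\theta+k\epsilon}g(x)\,dx\le\Lambda\epsilon
\qquad\text{for }0<\epsilon\le\theta.
\end{equation}
The finitely many terms with $k\theta\le x_0$ are controlled by local boundedness of $g$. The others sum to at most $\epsilon\sum_{k\theta>x_0}k\,g(k\theta)$. This series converges because $g$ is eventually nonincreasing and $\E X<\infty$.

\emph{Step 2: an extremal event has positive probability.} Let $h=\theta+\epsilon$, where $0<\epsilon<\min(\theta,\rho/k_0,c\rho/\Lambda)$. Define the stationary sequences
\[
W_j=\sup_{k\ge0}(D_{j,k}-kh),\qquad
\delta_j=\Big(-\sup_{k\ge1}(D_{j,k}-kh)\Big)^+.
\]
As $\E d_0<h$, the ergodic theorem shows that $W_j$ is finite. We also have $0\le\delta_j\le h$. The supremum over $k\ge1$ equals $W_{j-1}+d_j-h$, and $W_j$ is its positive part. Hence
\[
W_j-W_{j-1}=d_j-h+\delta_j.
\]
Average this over $j=1,\dots,n$. By stationarity, $(W_n-W_0)/n\to0$ in probability. The ergodic theorem then gives $\E\delta_0=h-\E d_0\ge\epsilon$.

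On the event $\{\delta_0>0\}$, we have $D_{0,k}\le kh-\delta_0$ for every $k\ge1$. There, \eqref{eq:constraint} implies
\[
\psi(\theta)\ge\psi(h)+G(k_0h)-G(k_0h-\delta_0)\ge\psi(h)+c\min(\delta_0,\rho).
\]
By \eqref{eq:lip}, $c\min(\delta_0,\rho)\le\Lambda\epsilon<c\rho$. Therefore $\delta_0\le\Lambda\epsilon/c$. Together with $\E\delta_0\ge\epsilon$, this gives
\[
\Pr\big(D_{0,k}\le k(\theta+\epsilon)\text{ for all }k\big)\ge\Pr(\delta_0>0)\ge c/\Lambda.
\]
The last bound does not depend on $\epsilon$. Letting $\epsilon\downarrow0$, we find that the event
\[
A_j=\{D_{j,k}\le k\theta\text{ for all }k\ge1\}
\]
has positive probability.

\emph{Step 3: the event propagates backwards.} On $A_j$, each term of \eqref{eq:constraint} is at least the corresponding term of $\psi(\theta)$. Hence $\Gb(D_{j,k})=\Gb(k\theta)$ for all $k$. Let $k\in\{k_0,k_0+1\}$. Since $G$ is strictly increasing near $k\theta$, we get $D_{j,k}=k\theta$ on $A_j$. Then
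\[
D_{j-k,i}=D_{j,k+i}-k\theta\le i\theta\quad\text{for all }i\ge1,
\]
so $A_j\subseteq A_{j-k}$ up to a null set. These events have the same probability, so they coincide almost surely.

Using both values of $k$ gives $A_j=A_{j-1}$ almost surely for every $j$. By ergodicity and Step 2, $\Pr(A_j)=1$. Thus every $d_j$ is at most $\theta$, while $D_{j,k_0}=k_0\theta$. This forces $d_j=\theta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:clock}}]
Suppose that \eqref{eq:clock} fails. By Corollary~\ref{cor:limit}(i) and Appendix~\ref{app:exist}, we can choose a subsequence of systems, indexed by $n$, and horizons $J_n\to\infty$ such that
\begin{equation}\label{eq:contra}
\frac{\E t_{J_n}}{J_n}\to\theta
\qquad\text{and}\qquad
\liminf_n\frac1{J_n}\sum_{j=1}^{J_n}\E|T_j-\theta|>0.
\end{equation}
Let $U$ be uniform on $\{1,\dots,J_n\}$ and independent of the system. Put $d^n_i=T_{U+i}$ if $1\le U+i\le J_n$, and $d^n_i=0$ otherwise.

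Each coordinate has mean at most $\E t_{J_n}/J_n$, so the laws of $d^n$ are tight in $[0,\infty)^{\mathbb Z}$. Each law differs from its shift by at most $1/J_n$ in total variation. Along a further subsequence, $d^n$ therefore converges in distribution to a stationary sequence $d$. Fatou's lemma gives $\E d_0\le\theta$.

Let $\Gb_i(x)=K^{-1}\#\{l:X_{i,l}>x\}$, and fix $m\ge1$. By \eqref{eq:rec}, on the event $\{U\ge m\}$ we have
\[
\sum_{k=1}^m\Gb_{U-k}(t_U-t_{U-k})\le B/K.
\]
The probability of this event tends to one. The law of $\sup_x|\Gb_i(x)-\Gb(x)|$ does not depend on $i$, and this variable tends to zero in probability by the Glivenko--Cantelli theorem. Since $\Gb$ is continuous, the limit sequence satisfies $\sum_{k\le m}\Gb(D_{0,k})\le r-1$ almost surely. Letting $m\to\infty$ and using stationarity gives \eqref{eq:constraint}.

By Lemma~\ref{lem:rigid}, $d^n_0\to\theta$ in probability. Hence
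\[
\E|d^n_0-\theta|=2\E(\theta-d^n_0)^++\E d^n_0-\theta\to0,
\]
which contradicts \eqref{eq:contra}. This proves \eqref{eq:clock}.

We turn to \eqref{eq:stale}. The variable $X_{j,l}$ has a continuous law. It is independent of $t_j$ and of the finishing times of the $Y_i$ and of the other jobs in batches $0,\dots,j$. So all finishing times are almost surely distinct, and each update uses every waiting gradient. It follows that
\[
\sigma_{j,l}=\#\{k\ge1:t_{j+k}-t_j<X_{j,l}\},
\qquad\text{whereas}\qquad
\ceil{X_{j,l}/\theta}-1=\#\{k\ge1:k\theta<X_{j,l}\}.
\]
Fix $m\ge1$ and $\delta>0$. The two counts agree if the following all hold: $X_{j,l}\le m\theta$; $|X_{j,l}-k\theta|>\delta$ for $1\le k\le m$; and $\sum_{k=1}^m|T_{j+k}-\theta|\le\delta$. They therefore differ with probability at most
\[
\Gb(m\theta)+\sum_{k=1}^m\Pr(|X-k\theta|\le\delta)+\frac1\delta\sum_{k=1}^m\E|T_{j+k}-\theta|.
\]
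Average over $j$ and $l$, and apply \eqref{eq:clock} to the last term. Then let $\delta\downarrow0$, and finally let $m\to\infty$.
\end{proof}

\section{COMPARISON PROOFS}\label{app:compare}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:compare}}]
By Corollary~\ref{cor:limit}, $\Tb\to\theta$.

(i) The runtime of $K$-batch-async tends to $\alpha\E X$. Since $1/\alpha=\E\ceil{X/\theta}$,
\[
\frac{\theta}{\alpha\E X}=1+\frac{\theta}{\E X}\,\E\big[\ceil{X/\theta}-X/\theta\big].
\]
As $\alpha\to0$, we have $\theta\sim\alpha\E X$. By the Riemann--Lebesgue lemma, $X/\theta$ modulo $1$ tends in law to the uniform distribution. So the last expectation tends to $1/2$.

(ii) The sample quantile $X_{K:P}$ tends to $q$ in probability. It is at most $(X_1+\dots+X_P)/(B+1)$, so it is uniformly integrable and $\E X_{K:P}\to q$. Also,
\[
\sum_{k\ge1}\Gb(q)^k=\frac{1-\alpha}{\alpha}=\psi(\theta).
\]
Thus \eqref{eq:crit} equals $\psi(q)-\psi(\theta)$. This has the sign of $\theta-q$, because $\psi$ is strictly decreasing.

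(iii) For $\alpha$ near $1$ the quantile $q$ is unique, and $q\to\infty$ as $\alpha\to1$. Subexponentiality gives
\[
(\Gb(q)-\Gb(2q))^2\le\Pr(X+X'>2q)-\Pr(\max(X,X')>2q)=o(\Gb(2q)).
\]
Hence $\Gb(q)^2\le2(\Gb(q)-\Gb(2q))^2+2\Gb(2q)^2=o(\Gb(2q))$. The sum \eqref{eq:crit} is at least $\Gb(2q)-\Gb(q)^2/\alpha$, which is eventually positive.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:examples}}]
(i) Let $n=\ceil{\Delta/h}$. The first $n-1$ terms of $\psi(h)$ equal $1$. The rest form a geometric series with sum $e^{-\mu(nh-\Delta)}/(1-e^{-\mu h})$. Solving $\psi(\theta)=B/K$ with $n=1$ gives the logarithmic expression. If $K\ge B$, that expression exceeds $\Delta$, so $n=1$ is the correct branch.

(ii) For $h\ge1$ we have $\psi(h)=\zeta(\beta)h^{-\beta}$, which gives the formula. The quantile is $q=(1-\alpha)^{-1/\beta}>1$. So \eqref{eq:crit} equals $\psi(q)-(1-\alpha)/\alpha=(1-\alpha)(\zeta(\beta)-1/\alpha)$.
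\end{proof}

\end{document}
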